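# ON THE ASYMPTOTICS OF REGRESSION ADJUSTMENTS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Freedman (2008) expanded the regression-adjusted estimator for a randomized experiment into an asymptotically normal term, a bias term of order $1/n$, and a remainder. A short proof is given here, using two normal equations, one identity for exchangeable variables, and the classical limit theorems for independent summands. The printed statement needs two corrections, which are shown to be necessary. The moment condition is weakened, and a finite-sample bound is given for the bias.

**1. Introduction.** Suppose subjects are randomized to three treatments, and the response is regressed on the treatment dummies and a covariate. How do the coefficients behave when the only source of chance is the assignment? The answer is the main result, Theorem 2, of Freedman (2008).

Freedman's proof eliminates the dummies from the regression. That leaves a slope with a random numerator and a random denominator, and both have to be expanded. Chang, Middleton and Aronow (2024) take the same route for two treatments. For normality, Freedman sketches a reduction to a combinatorial central limit theorem.

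Here, the covariate is eliminated instead. Its sum of squares does not depend on the assignment, so there is no ratio to expand. One subtraction yields the lead term, the bias term and an exact remainder. Normality is proved in full, by Hájek's (1961) coupling; the identity that evaluates the bias also controls the coupling. The main proof quotes no lemma of Freedman's and no limit theorem for finite populations.

The model is Neyman's (1923), and the notation is mostly Freedman's. Subject $i=1,\dots,n$ carries four numbers $a_i,b_i,c_i,z_i$, which may change with $n$. The subjects are split into nonempty groups $A,B,C$ of prescribed sizes $n_A,n_B,n_C$, all splits being equally likely. The observed response $Y_i$ is $a_i$, $b_i$ or $c_i$, according to the group containing $i$. The letters $S,T$ range over the groups, and $\tilde p_S=n_S/n$.

For a variable $x$, write $\bar x$ for its population average and $x_S$ for its average over $S$. Lower-case var, cov and sd refer to the population, with divisor $n$. By contrast, $E$, Var and Cov refer to the randomization. Throughout, the covariate is standardized:

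$$
\bar z=0,\qquad \overline{z^2}=1. \tag{1}
$$

We begin with a familiar sampling formula. (Proofs are in the Technical Appendix.)

PROPOSITION 1. *For any variables $x,y$, we have $E(x_S)=\bar x$ and*

$$
\operatorname{Cov}(x_S,y_T)=\frac1{n-1}\left(\frac{1\{S=T\}}{\tilde p_S}-1\right)\operatorname{cov}(x,y).
$$

Freedman imposes three regularity conditions.

CONDITION #1. The averages of $a^4,b^4,c^4,z^4$ are bounded in $n$.

CONDITION #2. The means, variances and covariances of $a,b,c,z$ have finite limits.

CONDITION #3. For each group, $\tilde p_S\to p_S>0$.

He also takes the limiting variances to be positive, which will not be needed. Moreover, the first condition can be relaxed.

CONDITION #1′. For $x=a,b,c,z$, we have $\max_i|x_i|=o(\sqrt n)$.

Since $\max_i|x_i|^r\le n\,\overline{|x|^r}$, this follows from a bound on absolute moments of any order $r>2$. In particular, it covers the third-moment version mentioned in Freedman's appendix.

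THEOREM 1 (The CLT). *Assume Condition #3. Take a fixed number of variables, each with $\max_i|x_i|=o(\sqrt n)$, whose variances and covariances have finite limits. As $x$ runs over these variables and $S$ over the groups, the quantities $\sqrt n(x_S-\bar x)$ are jointly asymptotically normal with mean $0$. The limiting covariance for $(x,S)$ and $(y,T)$ is*

$$
\left(\frac{1\{S=T\}}{p_S}-1\right)\lim\operatorname{cov}(x,y).
$$

**2. Asymptotics for the adjusted estimator.** Regress $Y$ on the three group dummies and $z$, with no intercept. Let $\hat\beta=(\hat\beta_A,\hat\beta_B,\hat\beta_C)'$ be the coefficients of the dummies. The target is $\beta=(\bar a,\bar b,\bar c)'$. If the design matrix is singular, give $\hat\beta$ any value; the chance of that will be seen to tend to $0$.

Dots denote centering: $\dot a=a-\bar a$, and similarly for $b,c$. The errors in the unadjusted estimates, and the imbalances in the covariate, are

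$$
u=(\dot a_A,\dot b_B,\dot c_C)',\qquad m=(z_A,z_B,z_C)'.
$$

Put

$$
q=\tilde p_A(\dot az)_A+\tilde p_B(\dot bz)_B+\tilde p_C(\dot cz)_C. \tag{2}
$$

Its expectation is

$$
\tilde Q=\tilde p_A\overline{az}+\tilde p_B\overline{bz}+\tilde p_C\overline{cz},
$$

which has a limit $Q$ under Conditions #2 and #3. The two terms in the expansion will be

$$
\zeta_n=\sqrt n\,(u-\tilde Qm),\qquad \kappa_n=(n-1)(q-\tilde Q)m. \tag{3}
$$

The $3\times3$ matrix $\Sigma$ and the vector $K=(K_A,K_B,K_C)'$ are defined by

$$
\Sigma_{AA}=\frac{1-p_A}{p_A}\lim\operatorname{var}(a-Qz),\qquad
\Sigma_{AB}=-\lim\operatorname{cov}(a-Qz,\,b-Qz),
$$

$$
K_A=\operatorname{cov}(\dot az,z)-\tilde p_A\operatorname{cov}(\dot az,z)-\tilde p_B\operatorname{cov}(\dot bz,z)-\tilde p_C\operatorname{cov}(\dot cz,z), \tag{4}
$$

the other entries being obtained by symmetry.

THEOREM 2. *Assume (1) and Conditions #1′, #2, #3. Then*

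$$
\hat\beta-\beta=\zeta_n/\sqrt n-\kappa_n/n+\rho_n, \tag{5}
$$

*where*

(i) *$E(\zeta_n)=0$, and $\zeta_n$ is asymptotically $N(0,\Sigma)$;*

(ii) *$E(\kappa_n)=K$ exactly, and $E|\kappa_n|=o(\sqrt n)$; under Condition #1, $E|\kappa_n|=O(1)$;*

(iii) *$\rho_n=O(n^{-3/2})$ in probability.*

*Consequently, $\zeta_n^*=\zeta_n-(\kappa_n-K)/\sqrt n$ has mean $0$, is asymptotically $N(0,\Sigma)$, and satisfies*

$$
\hat\beta-\beta=\zeta_n^*/\sqrt n-K/n+\rho_n. \tag{6}
$$

This is Freedman's theorem, with his covariance matrix, bias and rate. It departs from the printed statement in two places, and the printed statement is false in both.

First, his formulas (17) and (18) for $\zeta_n$ and $K$ omit the centering. Read literally, they give $E(\zeta_n)=\sqrt n\beta$. Also, adding a constant to $a$ would change $K$ without changing $\hat\beta-\beta$. His proof starts by reducing to zero means, so centering was evidently intended.

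Second, his (19) is (6) with $\zeta_n$ in place of $\zeta_n^*$. That replaces $\kappa_n$ by its expectation. The fluctuation of $\kappa_n$ contributes no bias, but is too large to go into the remainder.

EXAMPLE 1. Let $n$ be a multiple of 4, with $n_A=n/2$ and $n_B=n_C=n/4$. Let $(w_i,z_i)$ take the four values $(\pm1,\pm1)$ equally often. Put $a=w$ and $b=c=-w$. All of Freedman's conditions hold. The means vanish, so centering is not an issue.

Here $\tilde Q=0$, $K=0$ and $q=(wz)_A$. By Theorem 1, $\sqrt n\,(wz)_A$ and $\sqrt n\,z_A$ converge jointly in law to independent standard normals $Z_1,Z_2$. By (5), the first coordinate of

$$
n\left(\hat\beta-\beta-\zeta_n/\sqrt n+K/n\right)
$$

converges in law to $-Z_1Z_2$. The remainder in the printed formula is therefore of order $1/n$, rather than $n^{-3/2}$.

REMARKS. (i) Eliminating the covariate first is an old device; see Goldberger and Jochems (1961) on stepwise least squares. The closest precedent for the present argument is Proposition 1 in Zhao and Ding (2021). It contains the two-treatment form of the algebra below, applied to the observed responses, and explains why analysis of covariance agrees to first order with a comparison of residuals. In that form, the discrepancy is generally of order $1/n$, as large as the bias. The point here is to apply the algebra to responses centered at their unknown population means. The discrepancy then drops to order $n^{-3/2}$, and is essentially the whole remainder.

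(ii) That step replaces Freedman's two regression lemmas, his derivation (A1)–(A11) of the slope as a ratio, and the term-by-term treatment of numerator and denominator. It likewise replaces the three-part decomposition of the slope in Chang, Middleton and Aronow (2024). The product $(q-\tilde Q)m$ is not new. Freedman identifies it as the source of the bias, and Chang, Middleton and Aronow carry it as a random term.

(iii) Theorem 1 is known, and the idea of its proof is Hájek's. Li and Ding (2017) give general versions, under conditions like #1′. For the first-order theory of adjustment, including interactions, see Lin (2013) and Zhao and Ding (2023).

**3. Bias in finite samples.** Is $-K/n$ close to the actual bias? A remainder that is small in probability need not have small expectation, so Theorem 2 does not settle the question. Some precaution is needed.

EXAMPLE 2. Let $k$ be even, $n=5k$, $n_A=k$ and $n_B=n_C=2k$. For $i\le k$, put $v_i=2$ and $w_i=(-1)^i$. For $i>k$, put $v_i=-1/2$ and $w_i=0$. With $0<\epsilon<1$, take

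$$
a=b=c=w,\qquad z=(v+\epsilon w)/\sqrt{1+\epsilon^2/5}.
$$

Then (1) holds, and $\beta=K=0$. The design matrix is never singular, because $z$ has a level set smaller than every group.

If $A=\{1,\dots,k\}$, the regression fits perfectly, and $\hat\beta_A=-2/\epsilon$. For any other $A$, the dummies and $v$ are linearly independent, so $\hat\beta$ has a finite limit as $\epsilon\to0$. Thus, if $\epsilon=\epsilon_n$ tends to $0$ fast enough, $E(\hat\beta_A)<-n$, although Conditions #1–#3 hold.

The trouble comes from assignments that make $z$ almost collinear with the dummies. For 3-vectors, write

$$
\langle v,w\rangle=\sum_S\tilde p_Sv_Sw_S,\qquad \|v\|^2=\langle v,v\rangle.
$$

Put

$$
h=\|m\|^2,\qquad s^2=\operatorname{var}(a)+\operatorname{var}(b)+\operatorname{var}(c).
$$

By (1), $h$ is the fraction of the variance of $z$ that lies between groups. The design matrix is singular just when $h=1$. Let $\hat\beta^\circ$ equal $\hat\beta$ when $h\le1/2$, and the unadjusted estimator $(Y_A,Y_B,Y_C)'$ otherwise.

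THEOREM 3. *Assume only (1), and let $n_0$ be the smallest group size. Then $P(h>1/2)\le144/(nn_0)$, and*

$$
\left\|E(\hat\beta^\circ)-\beta+\frac K{n-1}\right\|\le\frac{29\,s}{\sqrt{n(n-1)n_0}}.
$$

Under Conditions #2 and #3, the bound is $O(n^{-3/2})$. Kelley and Wager (2026) deal with unstable fits in a related way, by capping the error; their subjects are drawn from a superpopulation.

**4. Implications for practice.** The corrections leave Freedman's asymptotic variances unchanged, and so do not affect his comparison of adjusted and unadjusted estimators. His bias formula should be computed from centered responses. It then describes the expected error, provided adjustment is abandoned on the rare assignments where treatment and covariate are badly confounded.

## TECHNICAL APPENDIX

One identity does all the combinatorial work for Theorems 1 and 2.

LEMMA A.1. *Let $(J_1,H_1),\dots,(J_n,H_n)$ be an exchangeable sequence of bounded random vectors. If $\bar x=0$, then*

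$$
E\Big[\sum_ix_iJ_i\sum_jy_jH_j\Big]=n\operatorname{cov}(x,y)\,E[J_1(H_1-H_2)].
$$

PROOF. By exchangeability,

$$
E(J_iH_j)=E(J_1H_2)+1\{i=j\}\,E[J_1(H_1-H_2)].
$$

Multiply by $x_iy_j$ and sum. The constant term drops out because $\bar x=0$. □

PROOF OF PROPOSITION 1. Each subject falls in $S$ with chance $\tilde p_S$, so $E(x_S)=\bar x$. For the covariance, center $x$ and use the lemma with $J_i=1\{i\in S\}/n_S$ and $H_i=1\{i\in T\}/n_T$. Since $\sum_jH_j=1$,

$$
(n-1)E[J_1(H_1-H_2)]=E[J_1(nH_1-1)]=\frac{1\{S=T\}}{n_S}-\frac1n.\qquad\square
$$

PROOF OF THEOREM 1. Center the variables; the hypotheses are preserved. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1]$, and let $R_i$ be the rank of $\xi_i$ among the first $n$. Cut $(0,1]$ into consecutive intervals $I_A,I_B,I_C$, open on the left and closed on the right, of lengths $\tilde p_A,\tilde p_B,\tilde p_C$. Putting $i$ in $S$ when $R_i/n\in I_S$ realizes the random assignment.

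Fix $S$, and consider the exchangeable variables

$$
J_i=1\{R_i/n\in I_S\}-1\{\xi_i\in I_S\}.
$$

By the law of large numbers, applied given $\xi_1$, we have $R_1/n\to\xi_1$ almost surely. The endpoints of $I_S$ converge to constants, which almost surely differ from $\xi_1$. Hence $P(J_1\ne0)\to0$. By Lemma A.1,

$$
E\Big[\Big(\frac1{\sqrt n}\sum_ix_iJ_i\Big)^2\Big]\le2\operatorname{var}(x)\,P(J_1\ne0)\to0.
$$

Since $\bar x=0$, it follows that $\sqrt n\,x_S$ differs from

$$
\sum_i\frac{x_i}{\sqrt n}\left(\frac{1\{\xi_i\in I_S\}}{\tilde p_S}-1\right)
$$

by a quantity tending to $0$ in probability.

Stack these sums over all $x$ and $S$. The summands are independent random vectors with mean $0$. They are uniformly bounded by a constant that tends to $0$, so Lindeberg's condition holds trivially. The covariance between the sums for $(x,S)$ and $(y,T)$ is $(1\{S=T\}/\tilde p_S-1)\operatorname{cov}(x,y)$, which has the stated limit. The central limit theorem for independent summands finishes the proof. (The limit law may be degenerate.) □

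PROOF OF THEOREM 2. By Condition #3, the norm $\|\cdot\|$ of Section 3 is equivalent to the Euclidean norm, uniformly in $n$. By Condition #2, $s$ is bounded.

*Step* 1. *The identity.* Suppose $h<1$. Let $\delta=\hat\beta-\beta$, and let $\hat Q$ be the fitted coefficient of $z$. For $i\in S$, put $\dot Y_i=Y_i-\beta_S$. The group averages of $\dot Y$ make up $u$, and $\overline{z\dot Y}=q$.

The regression residual at $i\in S$ is $\dot Y_i-\delta_S-\hat Qz_i$. Residuals average to $0$ in each group, and are orthogonal to $z$. By (1), these two facts say

$$
u=\delta+\hat Qm,\qquad q=\langle m,\delta\rangle+\hat Q.
$$

Subtract $m$ times the second equation from the first:

$$
\delta=(u-qm)+\langle m,\delta\rangle m. \tag{A1}
$$

By (3), $u-qm=\zeta_n/\sqrt n-\kappa_n/(n-1)$. So (5) holds, with

$$
\rho_n=\langle m,\delta\rangle m-(q-\tilde Q)m/n. \tag{A2}
$$

*Step* 2. *The remainder.* Proposition 1 gives

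$$
E(h)=\frac2{n-1},\qquad E\|u\|^2\le\frac{s^2}{n-1}. \tag{A3}
$$

Thus $m$ and $u$ are $O(n^{-1/2})$ in probability, and $P(h>1/2)\to0$. By Cauchy–Schwarz, $q^2\le\overline{\dot Y^2}\le s^2$; hence $|\tilde Q|\le s$ too. When $h\le1/2$, (A1) shows that $\|\delta\|\le\|u\|+s\|m\|+\|\delta\|/2$. Therefore

$$
\|\langle m,\delta\rangle m\|\le h\|\delta\|\le2h\,(\|u\|+s\|m\|). \tag{A4}
$$

Both terms in (A2) are now seen to be $O(n^{-3/2})$ in probability. This is (iii).

*Step* 3. *The two main terms.* For (i), apply Proposition 1 and Theorem 1 to $a-\tilde Qz$, $b-\tilde Qz$, $c-\tilde Qz$. These variables satisfy the hypotheses, and give the limit $\Sigma$, because $\tilde Q\to Q$.

For (ii), the first coordinate of $E(\kappa_n)$ is $(n-1)\operatorname{Cov}(q,z_A)$. Proposition 1, applied to the three terms in (2), turns this into (4). The other coordinates are similar. Next, the first term in (2) has variance at most $\operatorname{var}(\dot az)/[4(n-1)]$, and similarly for the others. By Cauchy–Schwarz and (A3),

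$$
E\|\kappa_n\|\le\sqrt{2(n-1)\operatorname{Var}(q)}\le\operatorname{sd}(\dot az)+\operatorname{sd}(\dot bz)+\operatorname{sd}(\dot cz).
$$

Under Condition #1′, $\operatorname{sd}(\dot az)\le s\max_i|z_i|=o(\sqrt n)$. Under Condition #1, $\operatorname{var}(\dot az)\le(\overline{\dot a^4}\;\overline{z^4})^{1/2}=O(1)$. The same goes for $b$ and $c$, proving (ii).

Finally, (ii) shows that $(\kappa_n-K)/\sqrt n$ has mean $0$ and tends to $0$ in probability. That gives the assertions about $\zeta_n^*$. □

The proof of the main theorem is complete. The supplementary Theorem 3 uses one further result, Theorem 4 of Hoeffding (1963). Let $G$ be the sum of a sample drawn at random without replacement from a finite list of numbers. Let $G'$ be the sum of a sample of the same size, drawn with replacement. Then $Ef(G)\le Ef(G')$ for every continuous convex $f$.

PROOF OF THEOREM 3. By (1), $\overline{z^4}\le n$. Hoeffding's comparison with $f(t)=t^4$ gives

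$$
E[(n_Sz_S)^4]\le n_S\overline{z^4}+3n_S(n_S-1)\le4nn_S.
$$

So $\tilde p_Sz_S^2$ has root mean square at most $2/\sqrt{nn_S}$. Summing over $S$,

$$
\sqrt{E(h^2)}\le6/\sqrt{nn_0}. \tag{A5}
$$

The first claim follows by Markov's inequality.

For every assignment,

$$
\|\hat\beta^\circ-\beta-(u-qm)\|\le2h\,(\|u\|+s\|m\|).
$$

Indeed, if $h\le1/2$, this is (A1) with (A4). If $h>1/2$, the left side is $\|qm\|\le s\|m\|$, while $2h>1$. By Cauchy–Schwarz, (A3) and (A5), the right side has expectation at most

$$
2\cdot\frac6{\sqrt{nn_0}}\cdot\frac{(1+\sqrt2)s}{\sqrt{n-1}}\le\frac{29\,s}{\sqrt{n(n-1)n_0}}.
$$

Finally, $E(u-qm)=-K/(n-1)$, as computed in Step 3. Neither that computation nor (A1)–(A4) used the regularity conditions. □
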